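\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\spn}{\mathrm{span}}

\title{Directional Hints That Never Change the Iterates:\\
Hint-Invariant Zeroth-Order Optimization at Near-Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A directional hint is a subspace that is supposed to nearly contain the gradient of a black-box objective. Existing methods save queries by letting the hint modify the update, so the optimization path depends on who supplies the hints. We show that this dependence can be removed entirely. We give a new way to generate the randomness of classical zeroth-order descent with batch size $b$ that leaves its distribution unchanged and lets the resulting run be computed from any sequence of hints. With probability $1-\delta$, all $T$ iterates are \emph{identical} to those obtained without hints. An iteration whose $k$-dimensional hint makes an unknown angle $\theta$ with the gradient costs $k+(1+b\sin^2\theta)(bT/\delta)^{o(1)}$ directional derivatives in place of $b$. The same holds for gradient methods with Gaussian noise, using function values alone. When $b$ is at most the dimension, $\Omega(b\sin^2\theta)$ queries are necessary for any estimator of comparable quality whose distribution ignores the hint. The result extends to arbitrary probabilistic forecasts of the update, for which the cost is the forecaster's excess log-loss. The main tool is a hierarchical Poisson representation of a Gaussian vector that can be decoded with nearly optimal query cost from a guess at any distance from its mean.
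\end{abstract}

\section{Introduction}

Zeroth-order methods estimate gradients from function values, and an accurate estimate in $d$ dimensions takes on the order of $d$ evaluations \citep{nesterov2017}. A coarse simulator or a small model can often suggest the gradient direction at almost no cost. However, a surrogate that contributes to the update also influences the outcome. On a nonconvex landscape, replacing one surrogate by another may lead to a different solution, and reproducing a run requires the surrogate that guided it.

\citet{ryabchenko2026} ask whether hints of unknown quality can be exploited while the dynamics of the optimizer stay intact. Their method, CV-ZOD, preserves the \emph{mean} of the gradient estimator. With hints at angle $\theta$ to the gradient, it replaces the dimension factor $d$ by $1+d\sin^2\theta$, up to logarithms. The noise and the step sizes still depend on the hints, and so does the trajectory.

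For language models, a stronger guarantee is available. Speculative decoding uses a cheap model without changing the output distribution \citep{leviathan2023}, and it can be arranged so that the output is fixed by the random seed alone \citep{daliri2024}. We ask for the same property in zeroth-order optimization:
\begin{center}
\emph{Can directional hints deliver their full savings while leaving every iterate unchanged?}
\end{center}

With the usual choice of random numbers, they cannot. Once $b\le d$ search directions are fixed, the classical estimate determines all $b$ directional derivatives, and an approximate hint supplies none of them exactly. We show that the answer becomes yes, up to a subpolynomial factor, when the same distribution is generated from a different seed. Our contributions are the following.
\begin{enumerate}[leftmargin=0.7cm,itemsep=0.05cm]
\item \textbf{A Gaussian vector that can be decoded at every scale (Section~\ref{sec:framework}).}
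We construct a random map $w\mapsto Y(w)$ with $Y(w)\sim\cN(w,I_d)$. For $w$ in a given ball and any guess $m$, the exact vector $Y(w)$ can be found with $1+\|w-m\|^2$ linear queries to $w$, up to a subpolynomial factor that does not depend on $d$. One map serves all guesses.
\item \textbf{Hint-invariant descent and its optimality (Sections~\ref{sec:subspace} and~\ref{sec:lower}).}
We obtain a version of classical zeroth-order descent in which hints affect only the number of queries. Its cost matches that of CV-ZOD up to a subpolynomial factor. We also show that independence from the hint, even in distribution, forces the $\sin^2\theta$ term.
\item \textbf{Arbitrary hints (Section~\ref{sec:general}).}
The same run can be computed from a family of subspaces, at a cost governed by its best member, or from any probabilistic forecast, at a cost governed by its log-loss. The first result addresses the aggregation question of \citet{ryabchenko2026}. The second has a converse for all algorithms that receive finite-precision answers.
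\end{enumerate}

\paragraph{Related work.}
Guided methods tilt the search toward the hint \citep{maheswaranathan2019,cheng2021}, while residual methods estimate the part of the gradient that the side information misses \citep{ryabchenko2026,chayti2026}. In both cases the side information enters the update. The closest result on sampling is Theorem~2.3 of \citet{gopi2022}. Applied to a linear function, it produces a vector whose \emph{law} is close to $\cN(w,I_d)$ with $\widetilde O(1+\|w-m\|^2)$ queries; see also the recent work on exact Gaussian tilting \citep{tilting2026}. The vector returned by their procedure depends on $m$. Our task is to return the same vector for every $m$. This requirement is the drafter invariance of \citet{daliri2024}, transferred to a different oracle model.

Our construction builds on several known ideas. Its leaves are Poisson functional representations \citep{maddison2014,li2018}. Splitting a Gaussian into small pieces and searching them with a beam appears in relative entropy coding \citep{flamich2020}. Attaching random energies to groups of coordinates, with a ladder of temperatures, comes from spin glass theory \citep{derrida1985,ruelle1987,bolthausen2006}. We combine these so that short candidate lists suffice at every level of a tree. The covering argument in Section~\ref{sec:general} follows the tradition of \citet{yang1999}, and the converse there is a counting bound of the kind used in channel simulation; see \citet{liu2026} for its role in query lower bounds.

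\section{Problem setting}\label{sec:setting}

Let $f\colon\R^d\to\R$ be differentiable, $B$-Lipschitz and $L$-smooth, with infimum $f^*>-\infty$. A \emph{query} at the current point $x$ chooses $u\in\R^d$ and receives $\pair{\nabla f(x),u}$. This is the limit of a finite difference as the smoothing radius tends to zero. Proposition~\ref{prop:precision} treats positive radii.

\paragraph{Reference estimators.}
For a gradient $g$, let $P_g$ be one of the following two laws.
\begin{itemize}[leftmargin=0.7cm,itemsep=0.05cm]
\item \emph{Classical:} the law of $\frac1b\sum_{i=1}^b\pair{g,u_i}u_i$, where $b\ge2$ and the $u_i$ are independent $\cN(0,I_d)$. Its noise level is $\sigma(g):=\|g\|/\sqrt b$.
\item \emph{Gaussian:} $\cN(g,\sigma^2I_d)$ for a fixed $\sigma>0$, as used in perturbed gradient descent and Langevin algorithms. Here $\sigma(g):=\sigma$, and we set $b:=\lceil B^2/\sigma^2\rceil$.
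\end{itemize}

A \emph{seeding} is a measurable map $G(g,\omega)$ of the gradient and a random seed such that $G(g,\omega)\sim P_g$ for every $g$. Together with independent seeds $\omega_1,\ldots,\omega_T$ and a starting point $x_1$, it defines the \emph{reference run}
\begin{equation}\label{eq:run}
G_t=G(\nabla f(x_t),\omega_t),\qquad x_{t+1}=\Phi_t(x_1,G_1,\ldots,G_t).
\end{equation}
The update rules $\Phi_t$ are arbitrary. They include $x_{t+1}=x_t-\alpha_tG_t$, momentum and adaptive step sizes. No hint appears in \eqref{eq:run}.

\begin{center}
\fbox{\parbox{0.86\linewidth}{
\textbf{Hint-Invariant Zeroth-Order Optimization}\\[0.1cm]
\textit{Input}: starting point $x_1$ and seeds $\omega_1,\ldots,\omega_T$.\\[0.1cm]
In round $t=1,\ldots,T$:
\begin{enumerate}[leftmargin=0.75cm,noitemsep,topsep=2pt]
\item A hint subspace $\cS_t$ of dimension $k$ arrives.
\item The algorithm queries at $x_t$, forms a gradient estimate and applies $\Phi_t$.
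\end{enumerate}
\textit{Requirement}: with probability $1-\delta$, all estimates and iterates equal those in \eqref{eq:run}.
}}
\end{center}

\paragraph{Hint generation model.}
We adopt the nonanticipation condition of \citet{ryabchenko2026}. The hint in round $t$ is measurable with respect to a $\sigma$-algebra $\cF_t$ that contains the entire past and is independent of the seeds and private randomness of rounds $t,t+1,\ldots$. Otherwise hints may be adversarial and may depend on $f$. We measure a subspace by its \emph{residual}
\[
r(g,\cS):=\|g-\Pi_{\cS}g\|/\sigma(g),
\]
where $\Pi_{\cS}$ is the orthogonal projection and $r(0,\cS):=0$. If $\theta$ is the angle between $g$ and $\cS$, then $r(g,\cS)^2\le b\sin^2\theta$, with equality for the classical estimator.

\paragraph{Additional notation.}
The letter $C$ denotes absolute constants that may change between occurrences. For $\delta\in(0,1)$, put
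\begin{equation}\label{eq:Lambda}
\iota:=\log(8bT/\delta),\qquad
\Lambda:=\iota^{C}\exp\bigl(C\sqrt{\log b\,\log\iota}\bigr)=(bT/\delta)^{o(1)}.
\end{equation}
A \emph{probe} is a query in a fresh standard Gaussian direction. Running times count real arithmetic operations, with random access to the seed.

\section{A cascade framework for seeded gradient estimation}\label{sec:framework}

This section treats a single unknown vector $w\in\R^d$, accessed through inner products. Section~\ref{sec:cascade} defines a seeding of $\cN(w,I_d)$, and Section~\ref{sec:decode} shows how to evaluate it from a guess $m$. Proofs are in Appendix~\ref{app:framework}.

\subsection{Seeding a Gaussian vector}\label{sec:cascade}

\paragraph{Preliminaries: a single Poisson race.}
Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and let $u_1,u_2,\ldots$ be independent standard Gaussian vectors. The vector $u_l$ that maximizes $\pair{w,u_l}-\log\Gamma_l$ has law $\cN(w,I_d)$.

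Informally, this race serves only one scale of $r=\|w-m\|$. If $r\le1$, the winner for $w$ is near the top of the ranking for $m$, and a few queries identify it. For large $r$, it lies around position $e^{r^2/2}$. Adding up $n$ independent small races handles $r\approx\sqrt n$. At smaller distances, however, about $r\sqrt n$ of these races change their winners, which is far more than $r^2$. Since the seeding cannot depend on $r$, we place races at all scales in one tree.

\paragraph{The cascade.}
Fix integers $p\ge3$, $q\ge2$ and $J\ge1$. Take the complete $q$-ary tree with $n=q^J$ leaves, which have height $0$. Each node has countably many \emph{candidates} $c$, and each candidate has a vector $U(c)\in\R^d$ and an offset $s(c)\in\R$. All random objects below are independent.
\begin{itemize}[leftmargin=0.7cm,itemsep=0.05cm]
\item A leaf has its own sequence $(\Gamma_l,u_l)_{l\ge1}$ as above. Its candidate $l$ has $U=u_l/\sqrt n$ and $s=-\log\Gamma_l$.
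\item A node of height $j\ge1$ has a unit-rate Poisson process $(\Gamma_{\mathbf c,l})_{l\ge1}$ for every tuple $\mathbf c=(c_1,\ldots,c_q)$ of candidates, one from each child. Its candidate $(\mathbf c,l)$ has
\[
U=\sum_{h=1}^qU(c_h),\qquad s=\sum_{h=1}^qs(c_h)-p^{-j}\log\Gamma_{\mathbf c,l}.
\]
\end{itemize}
Thus a candidate determines a candidate at each descendant node, which we call its \emph{component} there. Define the score
\[
H_w(c):=s(c)+\pair{w,U(c)}.
\]
Let $Y(w)$ be the vector of the root candidate with the highest score, or $0$ if there is no unique such candidate.

The score is affine in $w$. One query therefore evaluates a candidate exactly, however many leaves lie below it. The next lemma describes the rankings for a fixed $w$.

\begin{lemma}[Structure of the cascade]\label{lem:structure}
Fix $w\in\R^d$. Almost surely, the candidates of every node $\nu$ can be listed as $c_{\nu,1},c_{\nu,2},\ldots$ in strictly decreasing order of $H_w$. If $\nu$ has height $j$, the following hold.
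\begin{enumerate}[label=(\alph*),noitemsep]
\item $H_w(c_{\nu,i})=A_\nu-p^{-j}\log a_{\nu,i}$, where $(a_{\nu,i})_{i\ge1}$ is a unit-rate Poisson process and the random number $A_\nu$ does not depend on $i$.
\item Condition on all the times $a_{\nu,i}$ and on the ranks of all components of all $c_{\nu,i}$. Then the vectors of the ranked leaf candidates are independent $\cN(w/n,I_d/n)$. In particular, $U(c_{\nu,i})\sim\cN(q^jw/n,\,q^jI_d/n)$.
\item For every $i$, every proper descendant $\nu'$ and every integer $M\ge1$, the component of $c_{\nu,i}$ at $\nu'$ has rank greater than $M$ with probability at most $\varepsilon_M:=2/\binom{M+p-1}{p-1}$.
\end{enumerate}
\end{lemma}

By part (c), the overall winner is close to the top at every node. The following lemma shows that, at sufficiently low nodes, a guess predicts which candidates are close to the top.

\begin{lemma}[Stability of short lists]\label{lem:lists}
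There is an absolute integer $C_1\ge1$ with the following property. Fix $m,w\in\R^d$, a node of height $j$, an integer $M$, and $\lambda\ge1$ with $\log M\le\lambda\le M$. Suppose that
\[
\lambda\|w-m\|^2q^jp^{2j}\le n.
\]
Then, with probability at least $1-7e^{-\lambda}$, the $M$ best candidates of this node for $H_w$ are among its $C_1M$ best candidates for $H_m$.
\end{lemma}

\subsection{Decoding scheme and general guarantee}\label{sec:decode}

To \emph{merge with width $M$} at a node is to keep the $M$ best candidates among those whose components at the children have been kept. Only arrival indices $l\le M$ need to be examined, so this is a finite computation.

\begin{algo}[Decoding $Y(w)$ from a guess]\label{alg:decode}
The inputs are a guess $m$, a radius $R\ge\|w\|$, and parameters $\lambda,M$ with $n\ge4R^2\lambda$. Put $M_1:=C_1M$.
\begin{enumerate}[leftmargin=0.75cm,noitemsep]
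\item Project $m$ onto the ball of radius $R$. Let $\rho$ be the root mean square of $\pair{w-m,u}$ over $\lceil C\lambda\rceil$ private probes, and set $\hat r:=\min\{2R,\,2\rho+2\}$.
\item Let $j\in\{0,\ldots,J\}$ be the largest height with $\lambda\hat r^2q^jp^{2j}\le n$.
\item At each leaf, keep the $M_1$ best of the first $C_1M_1$ candidates for $H_m$. Merge up to height $j$ with width $M_1$ and score $H_m$. This uses no queries.
\item Query $\pair{w,U(c)}$ for every candidate $c$ kept at height $j$.
\item Merge up to the root with width $M$ and score $H_w$, which is now known by additivity. Return the vector of the best kept root candidate.
\end{enumerate}
\end{algo}

A better guess allows the queries to be made higher in the tree, where there are fewer nodes.

\begin{theorem}[Decoding at every scale]\label{thm:core}
Let $R\ge1$ and $\delta\in(0,1)$. Put $\iota_0:=\log(8R/\delta)$ and $\Lambda_0:=\iota_0^C\exp(C\sqrt{\log R\,\log\iota_0})$. The parameters $p,q,J,\lambda,M$ can be chosen from $(R,\delta)$ alone so that the following hold.
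\begin{enumerate}[leftmargin=0.75cm,noitemsep]
\item (Exact law) $Y(w)\sim\cN(w,I_d)$ for every $w$.
\item (Decoding) For every fixed $m$ and $w$ with $\|w\|\le R$, with probability at least $1-\delta$, Algorithm~\ref{alg:decode} returns $Y(w)$ after at most $\Lambda_0(1+\|w-m\|^2)$ queries.
\item (Stability) $\Pr(Y(w)\ne Y(w'))\le\Lambda_0\|w-w'\|$ for every $w,w'$.
\end{enumerate}
Alternatively, for each fixed $\epsilon>0$, the same statements hold with $\Lambda_0=C_\epsilon(R/\delta)^\epsilon$ and running time polynomial in $d$, $R$ and $1/\delta$.
\end{theorem}

\begin{remark}[Consistent rounding]
Every coupling of $\cN(w,I_d)$ and $\cN(w',I_d)$ disagrees with probability $\Omega(\min\{1,\|w-w'\|\})$, so the third statement is optimal up to $\Lambda_0$. Rounding schemes with this type of stability go back to \citet{kindler2008}, whose construction takes exponential time, and they underlie replicable estimation \citep{hopkins2024}. The cascade attains this stability on a bounded region in polynomial time, at the price of the factor $(R/\delta)^\epsilon$ and failure probability $\delta$.
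\end{remark}

\section{Main results: identical iterates from arbitrary hints}\label{sec:results}

We now apply the cascade to optimization. Section~\ref{sec:subspace} treats subspace hints, Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:general} allows general side information. Proofs are in Appendix~\ref{app:results}.

\subsection{Hint-invariant zeroth-order descent}\label{sec:subspace}

For the Gaussian estimator, the seeding is $G(g,\omega):=\sigma Y(g/\sigma)$. The classical estimator is not Gaussian, and its noise level is unknown. We first estimate $\|g\|$ in a way that depends only on $g$ and the seed. We then correct the law by rejection.

\begin{algo}[Seeding of the classical estimator]\label{alg:classical}
The seed contains $\lceil C\iota\rceil$ Gaussian directions, cascades $Y_0,Y_1,\ldots$, and uniform variables $V_1,V_2,\ldots$ on $[0,1]$, all independent.
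\begin{enumerate}[leftmargin=0.75cm,noitemsep]
\item Let $\rho_0$ be the root mean square of $\pair{g,u}$ over the seeded directions. If $\rho_0=0$, return $0$.
\item Set $\sigma_0:=\rho_0/(8\sqrt{b\iota})$ and $\rho_1:=|\sigma_0\pair{g,Y_0(g/\sigma_0)}|^{1/2}$.
\item Set $a:=b-1$, $w:=\sqrt a\,g/\rho_1$ and $\phi(s):=(\max\{s,0\}/a)^ae^{a-s}$. Let $z:=Y_i(w)$ for the first $i\ge1$ with $V_i\le\phi(\pair{w,Y_i(w)})$.
\item Return $\pair{g,z}z/b$.
\end{enumerate}
\end{algo}

\emph{Hint-Invariant Zeroth-Order Descent} (HI-ZOD) evaluates these seedings as follows. In round $t$, it obtains $\Pi_{\cS_t}\nabla f(x_t)$ with $k$ queries. Every cascade is needed at a known multiple of $\nabla f(x_t)$. HI-ZOD decodes it by Algorithm~\ref{alg:decode}, using the same multiple of the projection as the guess.

\begin{theorem}[Hints change only the cost]\label{thm:main}
For either reference estimator, the seeding above has exactly the law $P_g$. Its parameters can be chosen from $(b,T,\delta)$ alone so that the following holds for every objective, every update rule and every nonanticipating hint sequence. With probability at least $1-\delta$, HI-ZOD produces exactly the reference run \eqref{eq:run}, and each round $t$ uses at most
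\[
k+\Lambda\bigl(1+r(\nabla f(x_t),\cS_t)^2\bigr)\;\le\;k+\Lambda\bigl(1+b\sin^2\theta_t\bigr)
\]
queries, where $\theta_t$ is the angle between $\nabla f(x_t)$ and $\cS_t$. For each fixed $\epsilon>0$, the same holds in polynomial time with $\Lambda$ replaced by $C_\epsilon(bT/\delta)^\epsilon$.
\end{theorem}

The algorithm is not told the angles. Two users who share the seeds and use different surrogates obtain the same iterates with probability at least $1-2\delta$. Outside the failure event, an adversarial surrogate can only increase the number of queries.

The classical estimate contains the real number $\pair{g,z}$, so reproducing it exactly requires an exact directional derivative. The Gaussian seeding selects from a countable set and tolerates errors.

\begin{proposition}[Function values suffice]\label{prop:precision}
For the Gaussian estimator, the guarantees with overhead \eqref{eq:Lambda} in Theorem~\ref{thm:main} and in Theorem~\ref{thm:general} below remain valid if each query $u$ is answered with an arbitrary error of at most $\sigma\|u\|(2bdT/\delta)^{-C}$. In particular, they hold for finite differences along unit directions with radius $\tau\le(\sigma/L)(2bdT/\delta)^{-C}$, rounded to $O(\log(2bdT/\delta))$ bits.
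\end{proposition}

\paragraph{Comparison with CV-ZOD.}
For a target accuracy $\eta>0$, take the Gaussian estimator with $\sigma^2=\eta^2/(2d)$, the update $x_{t+1}=x_t-G_t/L$, and $T=\lceil4L(f(x_1)-f^*)/\eta^2\rceil$. Smoothness gives
\[
\E f(x_{t+1})\le\E f(x_t)-\frac{\E\|\nabla f(x_t)\|^2-d\sigma^2}{2L},
\qquad\text{hence}\qquad
\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\le\eta^2
\]
along the reference run. Suppose that $\theta_t\le\theta$ throughout. The squared residual in round $t$ is then at most $\sin^2\theta\,\|\nabla f(x_t)\|^2/\sigma^2$. On the success event, the number of function values is therefore bounded by a random variable with mean
\[
O\bigl(T\,[\,k+\Lambda(1+d\sin^2\theta)\,]\bigr).
\]
Up to $\Lambda$, this is the dependence on $d$, $\theta$ and $\eta$ obtained by \citet{ryabchenko2026}. Preserving the whole trajectory thus costs almost no more than preserving the mean of each estimate.

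\subsection{The price of hint invariance}\label{sec:lower}

A method that simply follows the hint finds a direction with correlation $\cos\theta$ at almost no cost. We show that invariance rules this out. The bound assumes neither unbiasedness nor any particular output law.

Fix $\theta\in(0,\pi/2)$. Let $m\sim\cN(0,\cos^2\theta\,I_d/d)$ and $v\sim\cN(0,\sin^2\theta\,I_d/d)$ be independent, and put $g=m+v$. For large $d$, the norm of $g$ concentrates at $1$, and its angle with the hint $\spn\{m\}$ concentrates at $\theta$.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose an algorithm receives $m$, makes $N$ adaptive queries to $g$, and returns $y$ with $\|y\|\le1$. Suppose that, for every $(g,m)$, the law of $y$ is within total variation distance $\delta$ of a law on the unit ball that depends only on $g$. If $\varrho:=\E\pair{y,g}$ satisfies $\varrho\sin\theta\ge2\delta$, then
\[
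\E N\ge d\,(\varrho\sin\theta-2\delta)^2.
\]
\end{theorem}

The normalized classical estimate has $\varrho=\Theta(\sqrt{b/d})$ for $b\le d$. For small $\delta$, any hint-invariant estimator of this quality therefore needs $\Omega(b\sin^2\theta)$ queries, which matches Theorem~\ref{thm:main} up to $\Lambda$. The bound also covers exact function values at arbitrary points. Indeed, $f(x)=\sin\pair{g,x}$ has gradient $g$ at the origin, and each of its values is determined by one linear query.

\subsection{Many surrogates and general forecasts}\label{sec:general}

We next allow two richer kinds of $\cF_t$-measurable hints. A \emph{weighted family} consists of countably many subspaces $\cS_t^i$ with complexities $c_t^i\ge\dim\cS_t^i$ satisfying $\sum_ie^{-c_t^i}\le1$. A \emph{forecast} is any probability law $Q_t$ on $\R^d$, viewed as a prediction of $G_t$. The excess log-loss of the forecasts along the run is
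\[
\cL_T:=\sum_{t=1}^T\log\frac{dP_{\nabla f(x_t)}}{dQ_t}(G_t),
\]
where the density ratio may be infinite.

\begin{theorem}[Arbitrary hints]\label{thm:general}
Keep the seeding of Theorem~\ref{thm:main}, for either estimator. In each of the following settings, there is an algorithm that, with probability at least $1-\delta$, produces exactly the reference run and meets the stated bound.
\begin{enumerate}[label=(\alph*),noitemsep]
\item With weighted families, round $t$ uses at most $\Lambda\inf_i\{1+c_t^i+r(\nabla f(x_t),\cS_t^i)^2\}$ queries.
\item With forecasts, the whole run uses at most $\Lambda(T+\max\{\cL_T,0\})$ queries.
\end{enumerate}
\end{theorem}

For example, suppose that $K$ surrogate gradients have accumulated. Part (a) competes in every round with the span of the best $k$ of them, at complexity $k\log(eK)$. In part (b), suppose that $f$ belongs to a known finite class. The uniform mixture of the laws of the corresponding runs has $\cL_T$ at most the logarithm of the size of the class. For the Gaussian estimator, a single surrogate $\tilde f$ gives the forecast $\cN(\nabla\tilde f(x_t),\sigma^2I_d)$, for which
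\[
\E\cL_T=\frac1{2\sigma^2}\sum_{t=1}^T\E\|\nabla f(x_t)-\nabla\tilde f(x_t)\|^2.
\]
Mixing $K$ such forecasters adds at most $\log K$ to the best log-loss over the entire run.

Conversely, every method that computes the run from few finite-precision answers yields a good forecaster.

\begin{proposition}[Converse]\label{prop:converse}
Consider an algorithm with arbitrary built-in side information that accesses $f$ only through $\beta$-bit answers. There are forecasts $Q_t(\cdot\mid G_1,\ldots,G_{t-1})$, depending only on the algorithm, with the following property. If, on an objective $f$, the algorithm produces the reference run within $N$ queries with probability at least $1-\delta$, then
\[
\Pr\bigl(\cL_T\le\beta N\log2+\log(1/\delta)\bigr)\ge1-2\delta.
\]
\end{proposition}

For the Gaussian estimator, Proposition~\ref{prop:precision} places both directions in the same oracle model. In that model, the query cost of a run and its best achievable log-loss agree up to subpolynomial factors and an additive term $T$.

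\section{Discussion and future work}

Directional hints can reduce the cost of zeroth-order descent while the iterates remain a function of the objective and the seed. The cost of an update has the optimal dependence on the hint angle, up to a subpolynomial factor, and log-loss plays the corresponding role for general side information.

Several questions remain. We do not know whether $\Lambda$ can be made polylogarithmic. In the cascade, it comes from balancing the branching factor $q$ against the accumulated cooling $p^{2J}$. The polynomial running time has a large degree when $\epsilon$ is small, and the search in Theorem~\ref{thm:general} need not be efficient, so a practical implementation would require further ideas. Finally, Theorem~\ref{thm:lower} concerns a single update. Requiring only the final output of a long run to be independent of the hints might be cheaper.

\appendix

\section{Proofs for Section~\ref{sec:framework}: the cascade}\label{app:framework}

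The standard facts used here are collected in Appendix~\ref{app:facts}.

\subsection{Proof of Lemma~\ref{lem:structure}}

\paragraph{Step 1: Leaves.}
The pairs $(\Gamma_l,u_l)$ form a Poisson process with intensity $d\Gamma\otimes\cN(0,I_d)$. Let
\[
\psi(u):=\exp\bigl(\pair{w,u}/\sqrt n-\|w\|^2/(2n)\bigr),
\]
the density of $\cN(w/\sqrt n,I_d)$ with respect to $\cN(0,I_d)$. By the mapping theorem, the pairs $(\Gamma_l/\psi(u_l),u_l)$ form a Poisson process with intensity $da\otimes\cN(w/\sqrt n,I_d)$. After sorting by the first coordinate, the times $a_{\nu,i}$ have unit rate. The marks are independent $\cN(w/\sqrt n,I_d)$ and are independent of the times. The candidate with time $a$ has score $\|w\|^2/(2n)-\log a$. This proves (a) at the leaves.

\paragraph{Step 2: Internal nodes.}
Let $\nu$ have height $j\ge1$ and children $\nu_1,\ldots,\nu_q$. Condition on the entire seed below height $j$. By induction and the law of large numbers, $Z_h:=\sum_ia_{\nu_h,i}^{-p}$ is finite. Index the tuples of child candidates by their ranks $\mathbf i=(i_1,\ldots,i_q)$. This relabeling is fixed by the conditioning, so the attached processes $(\Gamma_{\mathbf i,l})_l$ remain independent with unit rate. Define the probability weights
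\[
\pi_\nu(\mathbf i):=\prod_{h=1}^q\frac{a_{\nu_h,i_h}^{-p}}{Z_h}.
\]
By (a) at the children, candidate $(\mathbf i,l)$ has score
\[
\sum_hA_{\nu_h}-p^{-j}\log\Bigl(\Gamma_{\mathbf i,l}\prod_ha_{\nu_h,i_h}^{p}\Bigr)
=A_\nu-p^{-j}\log\frac{\Gamma_{\mathbf i,l}}{\pi_\nu(\mathbf i)},
\]
where $A_\nu:=\sum_h(A_{\nu_h}+p^{-j}\log Z_h)$. The process $(\Gamma_{\mathbf i,l}/\pi_\nu(\mathbf i))_l$ has rate $\pi_\nu(\mathbf i)$. The union of these processes is therefore a unit-rate process $(a_{\nu,i})_i$. Its successive points carry independent labels $\mathbf i\sim\pi_\nu$, independently of their times. This proves (a).

\paragraph{Step 3: Independence.}
The conditional law in Step 2 involves the lower levels only through the times of the children. Consequently, the ranked cascade can be generated in three stages. First draw independent unit-rate times at all nodes. Given the times, draw all labels independently from the respective laws $\pi_\nu$. Finally, independently of both, draw the ranked leaf vectors from $\cN(w/n,I_d/n)$. The vector $U(c_{\nu,i})$ is a sum of one ranked vector from each of $q^j$ leaves, with ranks determined by the labels. This proves (b).

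\paragraph{Step 4: Ranks of components.}
Condition on all times and follow the labels from $c_{\nu,i}$ down to $\nu'$. The label read at the parent of $\nu'$ is independent of the labels read earlier. Hence the rank at $\nu'$ equals $h$ with probability proportional to $a_{\nu',h}^{-p}$, and this probability is at most $(a_{\nu',1}/a_{\nu',h})^p$. By Fact~\ref{fact:poisson}, the probability of a rank above $M$ is at most
\[
\sum_{h>M}\binom{h+p-1}{p}^{-1}=\frac p{p-1}\binom{M+p-1}{p-1}^{-1}\le\varepsilon_M.
\]
The sum telescopes because $\binom Np^{-1}=\frac p{p-1}\bigl[\binom{N-1}{p-1}^{-1}-\binom N{p-1}^{-1}\bigr]$. \qed

\subsection{Proof of Lemma~\ref{lem:lists}}

List the candidates as $c_1,c_2,\ldots$ in decreasing order of $H_m$. By Lemma~\ref{lem:structure} applied to $m$,
\begin{equation}\label{eq:perturb}
p^jH_w(c_i)=A-\log a_i+\xi_i,\qquad
\xi_i:=p^j\pair{w-m,\,U(c_i)-q^jm/n},
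\end{equation}
where $A$ does not depend on $i$. Each $\xi_i$ is a centered Gaussian with variance $p^{2j}q^j\|w-m\|^2/n\le1/\lambda$. No independence among the $\xi_i$ is needed.

The Gaussian tail bound and a union bound show that, except with probability $\sum_i2e^{-\lambda}i^{-2}\le4e^{-\lambda}$,
\[
|\xi_i|\le\sqrt{2+4(\log i)/\lambda}\qquad\text{for all }i.
\]
By Fact~\ref{fact:poisson}, except with probability $3e^{-M}\le3e^{-\lambda}$, we also have $a_M\le4M$ and $a_i\ge i/8$ for all $i\ge M$. Work on these events.

For $i\le M$, the assumption $\log M\le\lambda$ gives
\[
-\log a_i+\xi_i\ge-\log(4M)-\sqrt6.
\]
For $i>M$, put $y:=\log(i/M)$. Then
\[
-\log a_i+\xi_i\le-\log(M/8)-y+\sqrt{6+4y}.
\]
The second bound is strictly smaller than the first whenever $y\ge14$. With $C_1:=\lceil e^{14}\rceil$, every candidate of $H_m$-rank above $C_1M$ is therefore beaten for $H_w$ by all of $c_1,\ldots,c_M$. \qed

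\subsection{Proof of Theorem~\ref{thm:core}}

The exact law is Lemma~\ref{lem:structure}(b) at the root. For the other claims, we first assume that $\lambda\ge1$ and
\begin{equation}\label{eq:admissible}
n\ge4R^2\lambda,\qquad \lambda\le M,\qquad M_1\le e^\lambda,\qquad
M_1\varepsilon_M\le e^{-\lambda},\qquad 19ne^{-\lambda}\le\delta.
\end{equation}

\paragraph{Step 1: Correctness.}
The projection of $m$ does not increase its distance to $w$. We may thus assume $\|m\|\le R$, so $r:=\|w-m\|\le2R$. By Fact~\ref{fact:sketch}, except with probability $e^{-\lambda}$,
\begin{equation}\label{eq:rhat}
r\le\hat r\le3r+4.
\end{equation}
Condition on such probes. The height $j$ exists by \eqref{eq:admissible}, and it is independent of the seed. The tree has fewer than $2n$ nodes. Consider the following events.
\begin{enumerate}[label=(E\arabic*),noitemsep]
\item At each leaf, the $M_1$ best candidates for $H_m$ are among the first $C_1M_1$.
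\item At each internal node, the child components of the $M_1$ best candidates for $H_m$ have $H_m$-rank at most $M_1$.
\item At each node of height $j$, the $M$ best candidates for $H_w$ are among the $M_1$ best for $H_m$.
\item Every component of the best root candidate for $H_w$ has $H_w$-rank at most $M$.
\end{enumerate}
The order of arrival at a leaf is its ranking for $H_0$. Lemma~\ref{lem:lists}, applied to the pair $(0,m)$ with list size $M_1$, shows that (E1) fails with probability at most $7ne^{-\lambda}$. Applied to $(m,w)$, it gives the same bound for (E3). By Lemma~\ref{lem:structure}(c), each of (E2) and (E4) fails with probability at most $2nM_1\varepsilon_M\le2ne^{-\lambda}$. The total failure probability, including \eqref{eq:rhat}, is at most $19ne^{-\lambda}\le\delta$.

On (E1) and (E2), induction on the height shows that line 3 keeps exactly the $M_1$ best candidates for $H_m$ at every node it visits. Let $c^*$ be the best root candidate for $H_w$. By (E3) and (E4), all its components at height $j$ are kept. If its components at the children of a higher node are kept, then its component at that node is considered in the merge. By (E4), fewer than $M$ candidates beat that component, so it is kept as well. Thus $c^*$ is kept at the root, and the output is $Y(w)$.

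\paragraph{Step 2: Cost.}
Line 4 makes $M_1n/q^j$ queries. If $j=J$, then $n/q^j=1$. Otherwise, maximality of $j$ gives $n/q^j<q\lambda\hat r^2p^{2J}$. By \eqref{eq:rhat}, the total number of queries is at most
\begin{equation}\label{eq:cost}
C\lambda Mqp^{2J}(1+r^2).
\end{equation}
Each merge examines at most $M_1^{q+1}$ candidates. The running time is therefore at most $M_1^{q+1}$ times a fixed polynomial in $n$, $d$ and $M$.

\paragraph{Step 3: Stability.}
Put $\beta:=p^J\|w-w'\|$. Rank the root candidates for $H_w$ and express their scores for $H_{w'}$ as in \eqref{eq:perturb}. Condition on the times and labels. By Lemma~\ref{lem:structure}(b), $\xi_i-\xi_1$ is a centered Gaussian with variance at most $2\beta^2$, since each leaf contributes either $0$ or $2\beta^2/n$. The winner can change only if $\xi_i-\xi_1\ge\log(a_i/a_1)$ for some $i\ge2$. These thresholds are positive. Hence, for an independent standard Gaussian $Z$,
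\[
\Pr(Y(w)\ne Y(w'))
\le\E\,\#\{i\ge2:a_i\le a_1e^{\sqrt2\beta Z}\}
=\E\max\{e^{\sqrt2\beta Z}-1,0\},
\]
where we used $\E a_1=1$. For $\beta\le1$, the right side is at most $C\beta$. For $\beta>1$, the bound $C\beta$ on the probability is trivial.

\paragraph{Step 4: Parameters.}
Write $n_0:=4R^2\lambda$. For the first version of the theorem, choose
\[
\lambda=\lceil C\iota_0\rceil,\qquad p=M=4\lambda,\qquad
J=\bigl\lceil\sqrt{\log n_0/\log p}\,\bigr\rceil,\qquad q=\lceil n_0^{1/J}\rceil.
\]
Then $n_0\le n\le2^Jn_0\le n_0^2$ and $\varepsilon_M\le2^{2-p}=4\cdot16^{-\lambda}$. Thus \eqref{eq:admissible} holds when $C$ is large. Moreover,
\[
qp^{2J}\le2p^2\exp\bigl(3\sqrt{\log n_0\log p}\bigr)
\le2p^5\exp\bigl(3\sqrt{2\log R\,\log p}\bigr),
\]
because $n_0=R^2p$. Substitution in \eqref{eq:cost} gives the stated $\Lambda_0$.

For the second version, fix integers $p\ge6$ and $q\ge2$, and choose
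\[
\lambda=\lceil3\log(R/\delta)\rceil+\lambda_0,\qquad
M=\lceil e^{2\lambda/(p-2)}\rceil,\qquad J=\lceil\log_qn_0\rceil.
\]
Now $n_0\le n\le qn_0$ and $M\varepsilon_M\le2(p-1)!\,M^{2-p}\le2(p-1)!\,e^{-2\lambda}$. Thus \eqref{eq:admissible} holds when $\lambda_0=\lambda_0(p,q)$ is large. The coefficient in \eqref{eq:cost} is at most
\[
C_{p,q}\,\lambda\,(R/\delta)^{6/(p-2)}\,n_0^{2\log p/\log q}.
\]
Choosing first $p$ and then $q$ large in terms of $\epsilon$ bounds this by $C_\epsilon(R/\delta)^\epsilon$. Since $q$ is fixed, the running time is polynomial. \qed

\section{Proofs for Section~\ref{sec:results}: main results}\label{app:results}

\subsection{Proof of Theorem~\ref{thm:main}}

We prove a statement about one round, which is also used for Theorem~\ref{thm:general}.

\begin{lemma}\label{lem:round}
Both seedings have law $P_g$. For every fixed $g$ with $\|g\|\le B$ and every fixed subspace $\cS$, with probability at least $1-\delta/(2T)$, one round of HI-ZOD returns $G(g,\omega)$ after at most $\dim\cS+\Lambda(1+r(g,\cS)^2)$ queries.
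\end{lemma}

\begin{proof}
In the Gaussian case, apply Theorem~\ref{thm:core} with $w=g/\sigma$, $m=\Pi_{\cS}g/\sigma$, radius $\sqrt b$ and failure probability $\delta/(2T)$. In the classical case, $g=0$ is immediate. Assume $g\ne0$, so that $\rho_0,\rho_1>0$ almost surely.

\emph{The law.} For independent standard Gaussians $u_1,\ldots,u_b$, put $\alpha_i:=\pair{g,u_i}$ and $z':=\sum_i\alpha_iu_i/\|\alpha\|$. The classical estimate equals $\pair{g,z'}z'/b$. The components of the $u_i$ orthogonal to $g$ are independent of $\alpha$. Hence
\begin{equation}\label{eq:chi}
z'=\chi\,g/\|g\|+z_\perp,
\end{equation}
where $\chi$ has the chi distribution with $b$ degrees of freedom and $z_\perp$ is an independent standard Gaussian on $g^\perp$. Thus the density of $z'$ at $y$ is proportional to $\max\{\pair{g,y},0\}^{b-1}e^{-\|y\|^2/2}$.

In Algorithm~\ref{alg:classical}, condition on $\rho_1$. The proposals are independent $\cN(w,I_d)$, and $0\le\phi\le1$. The accepted vector therefore has density proportional to
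\[
e^{-\|y\|^2/2+\pair{w,y}}\phi(\pair{w,y})
\;\propto\;\max\{\pair{g,y},0\}^{b-1}e^{-\|y\|^2/2}.
\]
This holds for every value of $\rho_1$, so the output has law $P_g$.

\emph{The number of proposals.} Except with probability $e^{-\iota}$, we have $\|g\|/2\le\rho_0\le2\|g\|$. Given $\rho_0$,
\[
\sigma_0\pair{g,Y_0(g/\sigma_0)}=\|g\|^2+\sigma_0\|g\|Z
\]
for a standard Gaussian $Z$. Except with probability $e^{-\iota}$, we have $|Z|\le2\sqrt\iota$. On these events, $|\rho_1^2/\|g\|^2-1|\le1/(2\sqrt b)$, and so $\mu:=\|w\|$ satisfies $|\mu-\sqrt a|\le1/2$.

The variable $\pair{w,Y_i(w)}$ has law $\cN(\mu^2,\mu^2)$. Since $\sqrt a/2\le\mu\le3\sqrt a/2$ and $|\mu^2-a|\le2\sqrt a$, it falls in $[a,a+\sqrt a]$ with probability bounded below by an absolute constant. On this interval, $\log\phi(s)\ge-(s-a)^2/(2a)\ge-1/2$. Thus $C\iota$ proposals suffice, except with probability $e^{-\iota}$.

\emph{Decoding.} Configure each cascade for radius $R=16\sqrt{b\iota}$ and failure probability $\delta/(CT\iota)$. On the events above, every argument $w'\in\{g/\sigma_0,w\}$ has norm at most $R$. It is independent of the cascade to which it is applied, and it satisfies
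\[
\|w'-\Pi_{\cS}w'\|^2\le256\,\iota\,r(g,\cS)^2.
\]
By Theorem~\ref{thm:core}, the first $O(\iota)$ cascades are all decoded correctly and within their query bounds, except with probability $\delta/(8T)$. Every other inner product in Algorithm~\ref{alg:classical} is queried directly. The total failure probability is at most $3e^{-\iota}+\delta/(8T)\le\delta/(2T)$. The cost is at most $\dim\cS+C\iota^2\Lambda_0(1+r(g,\cS)^2)$, which has the required form.
\end{proof}

To prove the theorem, condition on $\cF_t$. The current gradient and hint are then fixed, while $\omega_t$ is fresh. Lemma~\ref{lem:round} and a union bound show that all rounds succeed with probability at least $1-\delta/2$. On this event, induction on $t$ identifies the computed run with \eqref{eq:run}. The polynomial-time claim follows from the second version of Theorem~\ref{thm:core}, applied with a smaller exponent to absorb powers of $\iota$. For this version, the algorithm aborts if $C\iota$ proposals are rejected. \qed

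\subsection{Proof of Theorem~\ref{thm:lower}}

We bound $\E\pair{y,v}$ from both sides. The centered Gaussian vector $e:=v-\sin^2\theta\,g$ is uncorrelated with $g$, and hence independent of it. It satisfies $\E\|e\|\le\sin\theta$. Let $\bar y(g)$ be the mean of the hint-independent law. Then $\|\E[y\mid g,m]-\bar y(g)\|\le2\delta$ and $\E\pair{\bar y(g),e}=0$. Therefore
\[
\E\pair{y,v}=\sin^2\theta\,\E\pair{y,g}+\E\pair{y,e}\ge\varrho\sin^2\theta-2\delta\sin\theta.
\]

Since $m$ is known, a query to $g$ is equivalent to a query to $v$. Orthonormalize the queries and discard redundant ones, which can only decrease $N$. Given the past, each new answer about $v$ has law $\cN(0,\sin^2\theta/d)$, and the unqueried part of $v$ remains a centered Gaussian. The conditional mean of $v$ given everything the algorithm has seen is thus its projection $\hat v$ onto the queried directions. Wald's identity gives $\E\|\hat v\|^2=\E N\sin^2\theta/d$. Consequently,
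\[
\E\pair{y,v}=\E\pair{y,\hat v}\le\sin\theta\sqrt{\E N/d}.
\]
Combining the two inequalities proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

We first select a good subspace from a weighted family. We then turn a forecast into such a family.

\begin{lemma}[Selection]\label{lem:select}
Fix $g$ with $\|g\|\le B$ and a weighted family $(\cS^i,c^i)$. Put
\[
A:=\iota+\min\bigl\{b,\ \inf_i\bigl(c^i+r(g,\cS^i)^2\bigr)\bigr\}.
\]
There is a procedure that, with probability at least $1-e^{-\iota}$, uses at most $CA$ private probes and returns a subspace $\cS$ with $\dim\cS+r(g,\cS)^2\le CA$.
\end{lemma}

\begin{proof}
Add the subspace $\{0\}$ with complexity $0$; its squared residual is at most $b$. For $K=\iota,2\iota,4\iota,\ldots$, make $\lceil CK\rceil$ fresh probes. For each subspace with $c^i\le K$, estimate its squared distance to $g$ by minimizing the empirical mean of $\pair{g-m,u}^2$ over $m\in\cS^i$. In the classical case, estimate $\sigma(g)$ from the same probes, and return $\{0\}$ if all answers vanish. This gives an estimate $\hat r_i$ of each residual. Stop as soon as some $\hat r_i\le3\sqrt K$, and return that subspace.

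At most $e^K+1$ subspaces are examined at stage $K$. Apply Fact~\ref{fact:sketch} to each $\cS^i+\spn\{g\}$. Except with probability $e^{-2K}$, all estimates at that stage are within a factor $2$ of the true residuals. These failure probabilities sum to at most $e^{-\iota}$. If no failure occurs, the procedure stops at a stage $K\le2A$. Its output has dimension at most $K$ and squared residual at most $36K$.
\end{proof}

For probability laws $P$ and $Q$, let $D(P,Q):=-\log\int\sqrt{dP\,dQ}$.

\begin{lemma}[Forecasts give weighted families]\label{lem:net}
For every law $Q$, there is a weighted family such that
\[
\inf_i\bigl(c^i+r(g,\cS^i)^2\bigr)\le77\bigl(1+D(P_g,Q)\bigr)\qquad\text{for all }g\ne0.
\]
\end{lemma}

\begin{proof}
Fix an integer $K\ge1$. Choose nonzero vectors $g_1,g_2,\ldots$ greedily, subject to $D(P_{g_i},Q)\le K$ and $r(g_i,\spn\{g_h\})^2>72K$ for all $h<i$. We claim that fewer than $N:=\lceil e^{4K}\rceil$ can be chosen. Suppose instead that $N$ have been chosen.

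In the Gaussian case, let $E_i$ be the set of points strictly closer to $g_i$ than to any other $g_h$. The pairwise squared distances exceed $72K\sigma^2$. Under $P_{g_i}$, each comparison therefore fails with probability at most $e^{-9K}$.

In the classical case, let $E_i$ be the set of $y$ for which $\pair{y,g_h}/\|g_h\|$ is uniquely maximized at $h=i$. The angle $\varphi$ between $g_i$ and another $g_h$ satisfies $b\sin^2\varphi>72K$. By \eqref{eq:chi}, the comparison with $h$ fails under $P_{g_i}$ with probability
\[
\Pr\bigl(Z\ge\chi\tan(\varphi/2)\bigr)
\le\E e^{-\chi^2\tan^2(\varphi/2)/2}
=\cos^b(\varphi/2)\le e^{-b\sin^2\varphi/8}\le e^{-9K},
\]
where $Z$ is a standard Gaussian independent of $\chi$.

In both cases, the sets $E_i$ are disjoint and $P_{g_i}(E_i^c)\le Ne^{-9K}\le e^{-4K}$. Some $i$ has $Q(E_i)\le e^{-4K}$. For this $i$, the Cauchy--Schwarz inequality gives
\[
e^{-K}\le\int\sqrt{dP_{g_i}\,dQ}\le\sqrt{Q(E_i)}+\sqrt{P_{g_i}(E_i^c)}\le2e^{-2K},
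\]
a contradiction.

The greedy process therefore ends with at most $e^{4K}$ lines. Every $g\ne0$ with $D(P_g,Q)\le K$ has squared residual at most $72K$ with respect to one of them. Assign these lines complexity $5K$, and take the union over $K$. Since $\sum_{K\ge1}e^{4K}e^{-5K}\le1$, this is a weighted family with the required property.
\end{proof}

For part (a), run Lemma~\ref{lem:select} in each round and pass its output to Lemma~\ref{lem:round}. The selection uses private probes, so its output is independent of the current seed. Enlarging the constant in \eqref{eq:Lambda} absorbs the factor $C\iota$. The failure probability is at most $\delta/2+Te^{-\iota}\le5\delta/8$.

For part (b), do the same with the family from Lemma~\ref{lem:net}. Put $D_t:=D(P_{\nabla f(x_t)},Q_t)$. On the success event, round $t$ costs at most $C\Lambda(\iota+D_t)$. This includes the case of a zero gradient, where the selection stops at its first stage.

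It remains to bound $\sum_tD_t$. Let $G_t$ denote the seeded estimate at the current iterate, whether or not decoding succeeds. Given $\cF_t$, the variable
\[
W_t:=e^{D_t}\Bigl(\frac{dP_{\nabla f(x_t)}}{dQ_t}(G_t)\Bigr)^{-1/2}
\]
has mean $1$ when $D_t<\infty$. When $D_t=\infty$, set $W_t:=0$; then $\cL_T=\infty$ almost surely and the query bound is vacuous. Thus $\E\prod_tW_t\le1$. By Markov's inequality, except with probability $\delta/4$,
\[
\sum_{t=1}^TD_t\le\tfrac12\cL_T+\log(4/\delta).
\]
Summing the costs and enlarging the constant in \eqref{eq:Lambda} proves (b). The total failure probability is at most $7\delta/8$. \qed

\subsection{Proofs of Propositions~\ref{prop:precision} and~\ref{prop:converse}}

\begin{proof}[Proof of Proposition~\ref{prop:precision}]
The preceding proofs leave failure probability $\delta/8$ unused. Work in units where $w=g/\sigma$, and call a quantity \emph{polynomial} if it is at most $(2bdT/\delta)^C$. The quantities $n$, $M_1$ and $p^J$ are polynomial, and so is the number of queries on the success event.

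On that event, each queried vector is a unit vector, a Gaussian probe, or a vector $U(c_{\nu,i})$ ranked for $H_m$ with $i\le M_1$. These vectors have mean squared norm at most $b+d$. By Markov's inequality and a union bound, all their norms are polynomial, except with probability $\delta/16$. For any prescribed inverse polynomial $\zeta\le1/d$, the assumed accuracy therefore makes every answer correct to within $\zeta$.

The estimated projection has error at most $\zeta\sqrt d\le1$, which increases the distance of the guess by at most $1$. The quantity $\rho$ in Algorithm~\ref{alg:decode} changes by at most $1$, so \eqref{eq:rhat} still holds. The estimates in Lemma~\ref{lem:select} also change by at most $1\le\sqrt K$. That procedure still stops by stage $2A$, and its output has squared residual at most $64K$.

In line 5 of Algorithm~\ref{alg:decode}, each computed score has error at most $n\zeta$. Suppose that the true score gap between ranks $M$ and $M+1$ exceeds $2n\zeta$ at every node, and that the same holds between ranks $1$ and $2$ at the root. Then each merge still keeps every considered candidate of true rank at most $M$, and the final choice is unchanged.

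At height $j$, the gap after rank $i$ is $p^{-j}\log(a_{i+1}/a_i)$. By Fact~\ref{fact:poisson}, it is at most $2n\zeta$ with probability at most $2ip^Jn\zeta$. Over all rounds, the required gaps fail with probability at most $CTn^2Mp^J\zeta$. This is at most $\delta/16$ for a suitable inverse polynomial $\zeta$.

Finally, a finite difference of radius $\tau$ along a unit direction has error at most $L\tau/2$ and lies in $[-B,B]$. Since $B/\sigma\le\sqrt b$, logarithmically many bits give the required precision. One additional evaluation of $f(x_t)$ is shared by all queries in round $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Run the algorithm with independent uniformly random answers. Let $Q$ be the law of its sequence of gradient estimates, using a fixed sequence if it does not terminate. Let $Q_t$ be the successive conditional laws of $Q$. If $P$ denotes the law of $(G_1,\ldots,G_T)$ in the reference run on $f$, then $\cL_T=\log(dP/dQ)$ almost surely under $P$.

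Fix the seeds and private randomness. Any string of at most $N$ answers is matched by the random answers with probability at least $2^{-\beta N}$. Hence every event $E$ satisfies
\[
P(E)\le\delta+2^{\beta N}Q(E).
\]
For $E:=\{dP/dQ>2^{\beta N}/\delta\}$, we have $Q(E)\le\delta2^{-\beta N}$. Therefore $P(E)\le2\delta$.
\end{proof}

\section{Technical preliminaries}\label{app:facts}

\begin{fact}[{\citealp[Theorem~4.6.1]{vershynin2018}}]\label{fact:sketch}
Let $V\subseteq\R^d$ be a subspace, let $x\ge1$, and let $u_1,\ldots,u_N$ be independent standard Gaussian vectors with $N\ge C(\dim V+x)$. With probability at least $1-e^{-x}$,
\[
\tfrac12\|y\|^2\le\frac1N\sum_{i=1}^N\pair{y,u_i}^2\le2\|y\|^2\qquad\text{for all }y\in V.
\]
\end{fact}

\begin{fact}[Poisson processes; see \citealp{kingman1993}]\label{fact:poisson}
The image of a Poisson process under a measurable bijection with measurable inverse is Poisson with the image intensity. Independent Poisson processes on $(0,\infty)$ whose rates $\pi(1),\pi(2),\ldots$ sum to $1$ superpose to a unit-rate process. Its points have independent labels with law $\pi$, independently of their times.

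If $a_1<a_2<\cdots$ has unit rate, then $a_i$ is $\mathrm{Gamma}(i,1)$, the ratio $a_1/a_i$ is $\mathrm{Beta}(1,i-1)$ for $i\ge2$, and $\log(a_{i+1}/a_i)$ is exponential with rate $i$. The beta moment formula and Chernoff's bound give, for positive integers $p$ and $i$,
\[
\E(a_1/a_i)^p=\binom{i+p-1}{p}^{-1},\qquad
\Pr(a_i>4i)\le e^{-i},\qquad
\Pr(a_i<i/8)\le e^{-i}.
\]
\end{fact}

\end{document}
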